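# The Minimax Sample Complexity of Hessian Estimation in Policy Gradient with Parameter Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many trajectories are needed to estimate the Hessian of the expected return in parameter-exploring policy search, in the worst case over Markov Decision Processes with bounded rewards. The result covers every sufficiently regular upper-level distribution, every norm, and every failure probability $\delta\le1/2$. If the Hessian has $m$ free entries and the budget is large compared with $m\log(4m/\delta)$, we identify the minimax error with its exact leading constant. An importance sampling estimator attains this constant, and no adaptive choice of policies improves it. The order of the threshold cannot be lowered in general. For a Gaussian upper-level distribution with fixed diagonal covariance, we also determine the minimax error for every budget, up to absolute constants, in the Frobenius and spectral norms.**

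## I. Introduction

Policy search methods improve a parametrized controller from sampled trajectories. In Policy Gradients with Parameter-based Exploration (PGPE) [2], the controller parameters are drawn from an upper-level distribution, and learning acts on that distribution. The controller can then be deterministic, which can lower the variance of the gradient estimate [3].

Manganini, Pirotta, Restelli and Bascetta [1] introduced a Newton version of PGPE and analyzed its Hessian estimate. They consider rewards in $[R_{\min},R_{\max}]\subset(0,\infty)$, horizon $T$, discount $\gamma$, and a Gaussian upper-level distribution with fixed variances $\sigma_i^2$. Their Theorem IV.4 states that

$$
N=\frac{(1-\gamma^T)^2\,(R_{\max}^2-R_{\min}^2)}{\epsilon^2\delta\,(1-\gamma)^2}\sum_{i\le j}\frac1{\sigma_i^2\sigma_j^2}\tag{1}
$$

trajectories give error at most $\epsilon$ with probability $1-\delta$. The error is in the Frobenius norm, which is the norm their variance controls.

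Later work on zeroth-order Hessian estimation gives upper bounds for related estimators under smoothness assumptions [4], [5]. Qiu et al. [5] also study baselines and importance sampling. General mean estimators replace $1/\delta$ by an additive $\log(1/\delta)$ term, in the Euclidean norm [6] and, under a moment condition, in any norm [7]. These guarantees hold up to constants and concern a given sampling distribution. They do not say what can be gained by choosing which policies to run.

That question belongs to experimental design. Armstrong [8] proves exact efficiency bounds for adaptive designs, asymptotically and in a fixed model. Designs based on Gaussian widths have finite-sample guarantees in linear bandits [9], [10]. There, the width lower bound holds up to constants for non-adaptive methods, and adaptive methods can beat it [10]. Closest to our sampling rule, Beh and Morio [11] characterize importance densities that optimize a covariance criterion, in the manner of Kiefer and Wolfowitz [12].

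Here we replace the sufficient condition (1) by the minimax sample complexity itself:

$$
N^*(\epsilon,\delta)=(1+o(1))\,\frac{B^2\,\Gamma_\delta^2}{\epsilon^2}.
$$

The number $B$ is half the range of the return, and $\Gamma_\delta$ is a Gaussian quantile minimized over sampling densities. The $o(1)$ term vanishes when $B^2\Gamma_\delta^2/\epsilon^2$ is large compared with $m\log(4m/\delta)$. It does so uniformly over the dimension, the norm, the confidence $\delta\le1/2$, and all upper-level distributions that can be differentiated twice under the integral sign.

The main step is the lower bound for adaptive procedures. It combines the Pólya–Gamma representation of logistic likelihoods [13] with the Gaussian (B) inequality [14]. The upper bound uses Slepian–Stein interpolation, familiar from high-dimensional central limit theorems [15].

Section II states the problem and Section III constructs the sampling density. Section IV proves the general result and then treats every budget in the Gaussian case. Section V evaluates the constants and compares them with (1).

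## II. Preliminaries

### A. PGPE

Running the control policy with parameter $\theta\in\Theta$ in a Markov Decision Process (MDP) produces a trajectory $\tau=(x_0,u_0,x_1,u_1,\dots)$. As in [1], its return is $\mathcal R(\tau)=\sum_{t=1}^T\gamma^{t-1}\mathcal R(x_t,u_t)$. Write $J(\theta)$ for the expected return. Given an upper-level density $\widetilde\pi(\theta|\rho)$ with respect to a $\sigma$-finite measure $d\theta$, the objective is $\mathcal J(\rho)=\int\widetilde\pi(\theta|\rho)J(\theta)\,d\theta$.

We fix $\rho$ and denote the Hessian of $\mathcal J$ by $H$. Let

$$
h(\theta)=\nabla_\rho^2\widetilde\pi(\theta|\rho)=\widetilde\pi(\theta|\rho)\,\mathbf G(\theta),\qquad 
\mathbf G=\nabla_\rho\log\widetilde\pi\,\nabla_\rho\log\widetilde\pi^\top+\nabla^2_\rho\log\widetilde\pi .
$$

**Assumption II.1.** *Rewards lie in a known interval $[R_{\min},R_{\max}]$ with $R_{\min}<R_{\max}$. The function $h$ is integrable, and integrals of bounded functions against $\widetilde\pi$ can be differentiated twice in $\rho$ under the integral sign.*

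Returns then lie in an interval $[b-B,b+B]$, where

$$
B=\frac{(R_{\max}-R_{\min})(1-\gamma^T)}{2(1-\gamma)}.
$$

Put $Y=(\mathcal R(\tau)-b)/B\in[-1,1]$. Since $\int h\,d\theta=0$, the Hessian formula of [1] becomes

$$
H=B\int h(\theta)\,\mathbb E[Y|\theta]\,d\theta.\tag{2}
$$

### B. The estimation problem

A *procedure* with budget $N$ chooses $\theta_1,\dots,\theta_N$, observes one trajectory for each, and outputs a symmetric matrix $\widehat H$. Each choice may depend on earlier trajectories and on a random seed.

Fix a seminorm $\|\cdot\|$ and $\delta\in(0,1/2]$. The *minimax error* $\epsilon^*(N,\delta)$ is the infimum of the $\epsilon$ for which some procedure guarantees $\mathbb P(\|\widehat H-H\|>\epsilon)\le\delta$. The guarantee must hold for all MDPs and control policy classes with the given reward range, horizon and discount. The minimax error is nonincreasing in $N$ and in $\delta$. We write $N^*(\epsilon,\delta)$ for the least budget that allows the guarantee.

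We work modulo the null space of the seminorm. Let $m\ge1$ be the dimension of the smallest subspace that contains almost all values of $h$, and set $h=0$ at the exceptional points. With $d$ hyperparameters, $m\le d(d+1)/2$. Any choice of linear coordinates identifies this subspace with $\mathbb R^m$, on which $\|\cdot\|$ is a norm.

Throughout,

$$
\ell=\log(4/\delta)>2,\qquad k=\log(4m/\delta).
$$

We write $|\cdot|$ for the Euclidean norm and its operator norm, $[X]_p=(\mathbb E|X|^p)^{1/p}$, and $g$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. The absolute constant $\eta_0>0$ is taken sufficiently small.

### C. Gaussian inequalities

We use five published results. Below, $\mathcal B$ is a closed symmetric convex set.

**(G1) Anderson's inequality [16].** A centered Gaussian vector $Z$ satisfies $\mathbb P(Z+x\in\mathcal B)\le\mathbb P(Z\in\mathcal B)$ for every $x$. Consequently, $\|Z\|$ increases stochastically with the covariance of $Z$.

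**(G2) Concentration [17].** If $f$ is $L$-Lipschitz and $p\ge1$, then $[f(g)-\operatorname{med}f(g)]_p\le CL\sqrt p$.

**(G3) The S-inequality [18].** If $\mathbb P(g\in\mathcal B)=\mathbb P(|g_1|\le z)$, then $\mathbb P(g\in t\mathcal B)\ge\mathbb P(|g_1|\le tz)$ for $t\ge1$. The reverse inequality holds for $0\le t\le1$.

**(G4) The (B) inequality [14].** For diagonal $M$, the function $t\mapsto\log\mathbb P(g\in e^{tM}\mathcal B)$ is concave. By rotation, the same holds for symmetric $M$.

**(G5) The Maurey–Pisier inequality [19].** If $U:\mathbb R^m\to\mathbb R^m$ has a bounded continuous derivative $DU$, $g'$ is an independent copy of $g$, and $p\ge1$, then

$$
\big[\|U(g)-\mathbb EU(g)\|\big]_p\le\tfrac\pi2\,\big[\|DU(g)g'\|\big]_p .
$$

## III. Sampling Design for Second-Order PGPE

A *design* is a probability density $q$ that is positive almost everywhere on $\{h\ne0\}$ and for which

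$$
K_q=\int\frac{h(\theta)h(\theta)^\top}{q(\theta)}\,d\theta
$$

is finite. Here $h$ is read as a vector in $\mathbb R^m$. For example, $q\propto|h|$ is a design. Drawing the $\theta_n$ independently from $q$ gives the unbiased estimate

$$
\widehat H_q=\frac1N\sum_{n=1}^N\frac{h(\theta_n)}{q(\theta_n)}\big(\mathcal R(\tau_n)-b\big).\tag{3}
$$

For a positive definite matrix $K$, define $Q(K)$ by $\mathbb P(\|K^{1/2}g\|>Q(K))=\delta$. The constant in our main theorem is

$$
\Gamma_\delta=\inf_q Q(K_q).
$$

It depends only on the upper-level distribution, the seminorm and $\delta$.

We first collect the properties of $Q$. Once coordinates are fixed, write $r=Q(I)$ and $L=\sup_{|x|\le1}\|x\|$.

**Lemma III.1.** *For every norm on $\mathbb R^m$, the following hold.*

*(a) $L\sqrt\ell\le Cr$ and $[\|g\|]_\ell\le Cr$.*

*(b) There is an absolute constant $c_0\in(0,1]$ such that, for $0<\eta<1$,*

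$$
\mathbb P(\|g\|>(1+\eta)r)\le\delta e^{-c_0\eta\ell},\qquad
\mathbb P(\|g\|>(1-\eta)r)\ge\delta e^{c_0\eta\ell}.
$$

*(c) The function $\log Q(K)^2$ is smooth. Its gradient $A$ at $K=I$ satisfies $A\succeq0$ and $\operatorname{tr}A=1$. For every positive definite $F$,*

$$
Q(F^{-1})\ge\frac r{\sqrt{\operatorname{tr}(AF)}}.\tag{4}
$$

*Proof.* Define $z_\delta$ by $\mathbb P(|g_1|>z_\delta)=\delta$, so that $z_\delta\ge c\sqrt\ell$. Some linear functional dominated by the norm has Euclidean length $L$, and therefore $r\ge Lz_\delta$. Also $r\ge\operatorname{med}\|g\|$. Together with (G2), this proves (a).

By (G3), it suffices to prove (b) for $|g_1|$, with $r=z_\delta$. It then follows from the fact that $e^{x^2/2}\mathbb P(|g_1|>x)$ decreases on $[0,\infty)$.

For (c), let $\Phi(F)=\log\mathbb P(\|F^{-1/2}g\|\le r)$. This function is smooth, and (G1) gives $A_0:=\nabla\Phi(I)\succeq0$. Polar coordinates show that $\operatorname{tr}A_0=\frac d{dt}\Phi(tI)|_{t=1}>0$. Apply the implicit function theorem to

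$$
\Phi\big(r^{-2}Q(K)^2K^{-1}\big)=\log(1-\delta).
$$

It gives smoothness near $I$ and $A=A_0/\operatorname{tr}A_0$. Smoothness elsewhere follows by changing coordinates.

By (G4), $t\mapsto\Phi(F^t)$ is concave. Hence

$$
\Phi(F)-\Phi(I)\le\operatorname{tr}(A_0\log F)\le\operatorname{tr}\big(A_0(F-I)\big).
$$

If $\operatorname{tr}(AF)=1$, the right side vanishes, so $Q(F^{-1})\ge r$. Scaling $F$ gives (4). ∎

Inequality (4) bounds the quantile through a single linear function of the precision matrix. We now construct a design for which no choice of $\theta$ contributes much more than average to that function. The first-order condition is of the type found in [11], [12]. A determinant penalty keeps the summands of (3) bounded, as mixing with a G-optimal design does in [10].

**Lemma III.2.** *For each $\eta\in(0,1]$ there is a design $q$ with the following properties. Use coordinates in which $K_q=I$, and put $v=h/q$, with $v=0$ where $h=0$. Then, for every $\theta$,*

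$$
v^\top Av\le1+\eta,\qquad |v|^2\le 2m/\eta .
$$

*Moreover, $\Gamma_\delta\le r\le\sqrt{1+\eta}\,\Gamma_\delta$.*

*Proof.* We minimize $\mathcal C(K_q)$ over designs, where

$$
\mathcal C(K)=\log Q(K)^2+\frac\eta m\log\det K .
$$

This criterion is continuous and increasing in $K$. A change of coordinates only adds a constant to it.

*Existence.* Cauchy–Schwarz gives $x^\top K_qx\ge(\int|\langle x,h\rangle|)^2$, so all the $K_q$ dominate one positive definite matrix. Along a minimizing sequence their determinants are therefore bounded above, and a subsequence of the matrices converges to some $K$.

Komlós' theorem [20] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Apply it to the designs and call the limit $\bar q$. Convexity of $1/x$ and Fatou's lemma give $\int\bar q\le1$ and $\int hh^\top/\bar q\preceq K$. Normalizing $\bar q$ yields a minimizer $q$.

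*Optimality condition.* Take coordinates with $K_q=I$, and let $M=\nabla\mathcal C(I)=A+(\eta/m)I$. For any design $q'$,

$$
K_{(1-t)q+tq'}\preceq(1-t)I+tK_{q'} .
$$

Minimality and differentiation at $t=0$ give $\operatorname{tr}(MK_{q'})\ge\operatorname{tr}M$. Thus $q$ minimizes $\int h^\top Mh/q'$ over designs $q'$.

The equality case of Cauchy–Schwarz forces $q\propto\sqrt{h^\top Mh}$, and we choose the version of $q$ for which this holds everywhere. Then $v^\top Mv$ is constant on $\{h\ne0\}$. Its mean under $q$ is $\operatorname{tr}M=1+\eta$, which proves both pointwise bounds.

*Comparison with $\Gamma_\delta$.* For any design $q'$, let $F=\int vv^\top q'\succ0$. Since $\int hv^\top=I$,

$$
0\preceq\int(h/q'-F^{-1}v)(h/q'-F^{-1}v)^\top q'=K_{q'}-F^{-1}.
$$

By (G1) and (4),

$$
Q(K_{q'})\ge r\big/\sqrt{\sup\nolimits_\theta v^\top Av}.\tag{5}
$$

Taking the infimum over $q'$ completes the proof. ∎

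## IV. Sample Complexity

### A. General case

Both bounds use the following observation. Let $X$ be independent of $g$, with $\mathbb EXX^\top\preceq I$, and let $\psi$ be real-valued. Then

$$
\Big[\big|\mathbb E_X[XX^\top\psi(X,g)]\big|\Big]_k\le e\,\sup_x\,[\psi(x,g)]_k,\tag{6}
$$

where $x$ ranges over the values of $X$. Indeed, for a unit vector $y$, the weight $\langle y,X\rangle^2$ has mean at most one. Hölder's inequality therefore gives $|\mathbb E_X\langle y,X\rangle^2\psi|^k\le\mathbb E_X|X|^2|\psi|^k$. Now take the supremum over $y$, integrate over $g$, and use $\mathbb E|X|^2\le m\le e^k$.

The first lemma controls the estimator (3).

**Lemma IV.1.** *Let $\eta\le\eta_0$ and $N\ge\eta^{-10}mk$. Let $X_1,\dots,X_N$ be i.i.d. centered vectors with covariance $K\preceq I$ and $|X_n|^2\le8m/\eta$. Then $S=N^{-1/2}\sum_nX_n$ satisfies*

$$
\mathbb P\big(\|S\|>(1+C\eta)r\big)\le\delta .
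$$

*Proof. Step 1: a test function.* Put

$$
\chi=\frac\eta{\log(1/\eta)},\qquad w=\mathbb E\|g\|\le Cr,\qquad\varphi(x)=\mathbb E\|x+\chi g\|.
$$

The function $\varphi$ is smooth, convex and $L$-Lipschitz, and $\|x\|\le\varphi(x)\le\|x\|+\eta w$. Gaussian integration by parts gives

$$
\operatorname{tr}\nabla^2\varphi(x)=\chi^{-1}\mathbb E\big\langle g,(\nabla\|\cdot\|)(x+\chi g)\big\rangle\le w/\chi .
$$

Let $r_1=(1+\eta)^2r+\eta w+\eta r$ and $p=\ell/(\chi r)$, and define

$$
\Psi(x)=\big(1+e^{-p(\varphi(x)-r_1)}\big)^{-1}.
$$

Since $e^{-p\eta r}=\eta^\ell$,

$$
\Psi(x)\le\eta^\ell\ \text{ if }\|x\|\le(1+\eta)^2r,\qquad
\Psi(x)\ge1-\eta^\ell\ \text{ if }\|x\|\ge r_1+\eta r.\tag{7}
$$

The first two derivatives of the logistic function are bounded in absolute value by the function itself. Hence $\log\Psi$ is Lipschitz with constant $pL\le C\sqrt\ell/\chi$. Because $\nabla^2\varphi\succeq0$, the nuclear norm of $\nabla^2\Psi$ is at most

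$$
(pw/\chi+p^2L^2)\,\Psi\le C\ell\chi^{-2}\,\Psi.\tag{8}
$$

*Step 2: interpolation.* Take $Z\sim\mathcal N(0,K)$ with $S,Z,g$ independent, and set

$$
u(t)=\mathbb E\,\Psi\big(\sqrt t\,S+\sqrt{1-t}\,Z+\chi g\big).
$$

Write $X=X_1$, $\alpha=\sqrt{t/N}$ and $W=\sqrt tS+\sqrt{1-t}Z-\alpha X$, so that $W$ is independent of $X$. Exchangeability, $\mathbb EX=0$, and integration by parts in $Z$ give, for $0<t<1$,

$$
2u'(t)=\int_0^1\mathbb E\big[X^\top\nabla^2\Psi(W+s\alpha X+\chi g)X\big]ds-\mathbb E\operatorname{tr}\big(K\nabla^2\Psi(W+\alpha X+\chi g)\big).
$$

Shifting $g$ by $x$ multiplies its density by $e_x(g)=\exp(\langle x,g\rangle-|x|^2/2)$. Therefore

$$
2u'(t)=\mathbb E\operatorname{tr}\big(\nabla^2\Psi(W+\chi g)\,\Delta(g)\big),
$$

where

$$
\Delta(g)=\int_0^1\mathbb E_X\big[XX^\top(e_{s\alpha X/\chi}(g)-1)\big]ds-K\,\mathbb E_X\big[e_{\alpha X/\chi}(g)-1\big].
$$

All these shifts have length at most $\kappa=\chi^{-1}\sqrt{8m/(\eta N)}$, and

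$$
\kappa\sqrt k\le C\eta^{7/2}\log(1/\eta)\le1 .
$$

For $|x|\le\kappa$, the inequality $|e^y-1|\le|y|e^{|y|}$ and Cauchy–Schwarz give $[e_x(g)-1]_k\le C\kappa\sqrt k$. By (6), it follows that $[|\Delta(g)|]_k\le C\kappa\sqrt k$.

The Lipschitz bound on $\log\Psi$ gives $\mathbb E\Psi(W+\chi g)\le e^{C\kappa\sqrt\ell}u(t)\le Cu(t)$. Using (8), Hölder's inequality and $\Psi\le1$, we obtain

$$
|u'(t)|\le\xi\,u(t)^{1-1/k},\qquad\xi=C\ell\,\eta^{3/2}\log^3(1/\eta).
$$

Thus $u(1)^{1/k}\le u(0)^{1/k}+\xi/k$.

*Step 3: the endpoints.* The covariance of $Z+\chi g$ is at most $(1+\eta)^2I$. By (G1), Lemma III.1(b) and (7),

$$
u(0)\le\delta e^{-c_0\eta\ell}+\eta^\ell\le\delta_1:=(1+e^4\eta^2)\,\delta e^{-c_0\eta\ell}.
$$

Here we used $\eta^\ell\le e^4\eta^2e^{-2\ell}$ and $\delta e^{-c_0\eta\ell}\ge e^{-2\ell}$. The latter also gives $\delta_1^{1/k}\ge e^{-2}$, so $u(1)\le\delta_1\exp(e^2\xi)$.

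Suppose that $\|x\|>r_1+2\eta r$. A norming functional of $x$ has Euclidean length at most $L$, so

$$
\mathbb P(\|x+\chi g\|<r_1+\eta r)\le e^{-\eta^2r^2/(2\chi^2L^2)}\le e^{-c\log^2(1/\eta)}\le\eta^2 .
$$

By (7), $\mathbb E\Psi(x+\chi g)\ge(1-\eta^2)^2$. Consequently,

$$
\mathbb P(\|S\|>r_1+2\eta r)\le\delta\exp\big(C\eta^2-c_0\eta\ell+e^2\xi\big)\le\delta
$$

when $\eta_0$ is small. Finally, $r_1+2\eta r\le(1+C\eta)r$. ∎

The next lemma applies to all procedures. We state it for a general function $v$, because the Gaussian case needs a second choice.

**Lemma IV.2.** *Fix any linear coordinates. Let $v:\Theta\to\mathbb R^m$ be measurable, with $\int|h||v|<\infty$ and $v^\top Av\le a$ everywhere. For $s>0$, put*

$$
U(\beta)=\beta-\int h\,\tanh\langle\beta,v\rangle\,d\theta,\qquad\zeta=\big[|DU(sg)|\big]_\ell .
$$

*If $\eta\le\eta_0$ and $N\ge\eta^{-4}$, then*

$$
\epsilon^*(N,\delta)\ge Br\left(\frac{1-\eta}{\sqrt{s^{-2}+(1+\eta)aN}}-\frac{Cs\zeta}\eta\right).
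$$

*Proof. Step 1: a family of MDPs.* Take $\Theta$ as the action space, and let policy $\theta$ always play action $\theta$. From a fixed initial state, the system moves to one of two absorbing states, with rewards $R_{\max}$ and $R_{\min}$. A trajectory thus reveals only $Y\in\{-1,1\}$. In the MDP indexed by $\beta\in\mathbb R^m$, set

$$
\mathbb P(Y=y\mid\theta)=\frac{e^{yx}}{2\cosh x},\qquad x=\langle\beta,v(\theta)\rangle .
$$

By (2), $H/B=\beta-U(\beta)$. Draw $\beta\sim\mathcal N(0,s^2I)$, fix a procedure, and write $\widehat\beta=\widehat H/B$.

*Step 2: a Gaussian posterior.* We use the augmentation of [13]. Let $\nu$ be the law of the exit time of standard Brownian motion from $(-1,1)$. It has mean $1$ and second moment $5/3$, and

$$
\int e^{-x^2\omega/2}\,\nu(d\omega)=1/\cosh x .
$$

At round $n$, let $v_n=v(\theta_n)$ and $x_n=\langle\beta,v_n\rangle$. Draw an auxiliary variable $\omega_n$ from the law $\cosh(x_n)e^{-x_n^2\omega/2}\nu(d\omega)$, conditionally independently of $Y_n$.

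Let $\mathcal D$ consist of the random seed and all the pairs $(Y_n,\omega_n)$. Each $\theta_n$ is a function of the seed and of earlier observations. The hyperbolic cosines cancel, so the likelihood is proportional to $\prod_n\exp(Y_nx_n-\omega_nx_n^2/2)$. The law of $\beta$ given $\mathcal D$ is therefore Gaussian, with precision

$$
F=s^{-2}I+\sum_n\omega_nv_nv_n^\top .
$$

*Step 3: the posterior quantile.* Reweighting $\nu$ by a decreasing function lowers both of its first two moments. Given $\beta$ and the past, $\omega_n$ thus has mean at most $1$ and variance at most $5/3$. By Chebyshev's inequality for the associated martingale, the event

$$
\mathcal E=\Big\{\sum_n\omega_n\le(1+\eta)N\Big\}
$$

has probability at least $1-5/(3\eta^2N)\ge1-2\eta^2$. This event is determined by $\mathcal D$. On $\mathcal E$, inequality (4) gives

$$
Q(F^{-1})\ge r_2:=r\big/\sqrt{s^{-2}+(1+\eta)aN}.
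$$

Conditionally on $\mathcal D$, the estimate $\widehat\beta$ is fixed. By (G1), its probability of exceeding any error threshold is at least that of the posterior mean. This also holds if the output lies outside the span of $h$. Applying Lemma III.1(b) to the norm $y\mapsto\|F^{-1/2}y\|$ and averaging, we get

$$
\mathbb P\big(\|\widehat\beta-\beta\|>(1-\eta)r_2\big)\ge(1-2\eta^2)\,\delta e^{c_0\eta\ell}.\tag{9}
$$

*Step 4: the nonlinear term.* The map $U$ is odd, so $\mathbb EU(\beta)=0$. By (G5), (G1) and Lemma III.1(a),

$$
[\|U(\beta)\|]_\ell\le\tfrac\pi2\,s\zeta\,[\|g\|]_\ell\le Cs\zeta r .
$$

Markov's inequality, with a larger constant $C$, gives

$$
\mathbb P\big(\|U(\beta)\|>Cs\zeta r/\eta\big)\le(\eta/e)^\ell\le\eta^2\delta.\tag{10}
$$

For $\eta\le\eta_0$, the right side of (9) exceeds that of (10) by more than $\delta$. Hence

$$
\|\widehat H-H\|>B\big((1-\eta)r_2-Cs\zeta r/\eta\big)
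$$

with probability greater than $\delta$ under the prior. The same is then true for at least one fixed $\beta$. ∎

We can now prove the main result.

**Theorem IV.3.** *There is an absolute constant $C$ such that the following holds under Assumption II.1. For every seminorm with $m\ge1$, every $\delta\in(0,1/2]$ and every $N\ge Cm\log(4m/\delta)$,*

$$
\left|\frac{\epsilon^*(N,\delta)}{B\,\Gamma_\delta/\sqrt N}-1\right|\le C\left(\frac{m\log(4m/\delta)}N\right)^{1/10}.
$$

*The upper bound is attained by the non-adaptive estimator (3) with a design from Lemma III.2.*

*Proof.* Let $\eta=(mk/N)^{1/10}$, which is at most $\eta_0$ when $C$ is large. Take the design, the coordinates and the function $v$ from Lemma III.2.

The vectors $X_n=Y_nv(\theta_n)-H/B$ are centered. Their covariance is at most $K_q=I$, and $|X_n|^2\le8m/\eta$. By Lemma IV.1, with probability at least $1-\delta$,

$$
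\|\widehat H_q-H\|\le(1+C\eta)Br/\sqrt N .
$$

For the lower bound, apply Lemma IV.2 with $a=1+\eta$ and $s^2=1/(\eta N)$. Since $\mathbb E_qvv^\top=I$,

$$
DU(\beta)=\mathbb E_q\big[vv^\top\tanh^2\langle\beta,v\rangle\big].
$$

From (6), $\ell\le k$ and $\tanh^2x\le x^2$, we obtain

$$
\zeta\le Cks^2\sup|v|^2\le\frac{Cmk}{\eta^2N}=C\eta^8 .
$$

It follows that

$$
\epsilon^*(N,\delta)\ge\frac{Br}{\sqrt N}\left(\frac{1-\eta}{\sqrt{\eta+(1+\eta)^2}}-C\eta^{13/2}\right)\ge(1-C\eta)\frac{Br}{\sqrt N}.
$$

The inequalities $\Gamma_\delta\le r\le\sqrt{1+\eta}\,\Gamma_\delta$ complete the proof. ∎

To express this as a number of trajectories, put $N_0=B^2\Gamma_\delta^2/\epsilon^2$. If $N_0\ge Cmk$, monotonicity in the budget gives

$$
\big|N^*(\epsilon,\delta)/N_0-1\big|\le C\,(mk/N_0)^{1/10}.\tag{11}
$$

In particular, no learned baseline, control variate or sequential sampling rule improves the worst-case leading constant.

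The threshold $mk$ has the correct order. To see this, take $\Theta=\{1,\dots,m\}\times\{+,-\}$ and $\widetilde\pi((j,\pm)|\rho)=(1\pm\rho_j^2)/(2m)$ at $\rho=0$, with the spectral norm. Then $h(j,\pm)=\pm e_je_j^\top/m$, so the zero estimate has error at most $2B/m$.

Under any design, at least half of the indices $j$ have total probability at most $2/m$. The corresponding entries of the diagonal matrix $K_q$ are at least $2/m$. The quantile of a maximum of independent Gaussians then gives $\Gamma_\delta\ge c\sqrt{k/m}$. Hence

$$
\frac{\epsilon^*(N,\delta)}{B\Gamma_\delta/\sqrt N}\le C\sqrt{\frac N{mk}},
$$

and this ratio tends to zero when $N=o(mk)$.

### B. Gaussian case

We return to the setting of (1), where $\widetilde\pi=\mathcal N(\rho,\Sigma)$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ is fixed. Here the threshold can be removed at the cost of absolute constants.

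Let $\Lambda=\Sigma^{-1}$, with entries ordered as $\lambda_1\ge\dots\ge\lambda_d$. Define $V_N$ as follows.

- For the Frobenius norm, $V_N$ is the sum of the $N$ largest products $\lambda_i\lambda_j$ with $i\le j$, or of all of them if there are fewer than $N$.
- For the spectral norm, $V_N=\lambda_1\sum_{i\le\min\{N,d\}}\lambda_i$.

**Theorem IV.4.** *For this Gaussian distribution and bounded rewards, in either norm, for all $N\ge1$ and $\delta\in(0,1/2]$,*

$$
c\,B\sqrt{\frac{V_N+\lambda_1^2\min\{\ell,N\}}N}\ \le\ \epsilon^*(N,\delta)\ \le\ C\,B\sqrt{\frac{V_N+\lambda_1^2\min\{\ell,N\}}N}.
$$

*Proof.* With $z=\Lambda^{1/2}(\theta-\rho)$, we have $\mathbf G=\Lambda^{1/2}(zz^\top-I)\Lambda^{1/2}$. The entries of $zz^\top-I$ on and above the diagonal are uncorrelated, with variance $2$ on the diagonal and $1$ off it. Let $\mathbf W$ be the symmetric Gaussian matrix with this covariance. Bessel's inequality and (2) give

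$$
\|\Lambda^{-1/2}H\Lambda^{-1/2}\|_{\mathrm F}\le\sqrt2B.\tag{12}
$$

Put $d'=\min\{N,d\}$.

*Upper bound.* If $\ell>N$, the zero estimate suffices by (12). Otherwise we use a projection estimator, as in classical estimation over ellipsoids: take (3) with $q=\widetilde\pi$ and keep only some of its entries.

For the Frobenius norm, keep the entries that define $V_N$ and their transposes. These can be chosen inside the leading $d'\times d'$ block. For the spectral norm, keep that whole block. Call the projection $\Pi$. Each discarded entry has $\lambda_i\lambda_j\le V_N/N$, so (12) bounds the bias by $B\sqrt{2V_N/N}$.

Restrict $z$ and $\mathbf W$ to the first $d'$ coordinates, and let $\|M\|'=\|\Pi(\Lambda^{1/2}M\Lambda^{1/2})\|$. Symmetrization, the contraction principle [17] and Jensen's inequality bound the $[\cdot]_\ell$-norm of the stochastic error by

$$
\frac{2B}N\Big[\Big\|\sum_n(z_nz_n^\top-z_n'z_n'^\top)\Big\|'\Big]_\ell
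=\frac{2B}N\Big[\Big\|\sum_n(x_ny_n^\top+y_nx_n^\top)\Big\|'\Big]_\ell .
$$

Here the $z_n'$ are independent copies, and $x_n,y_n=(z_n\pm z_n')/\sqrt2$ are independent standard Gaussian vectors.

Condition on the matrix $\mathbf X$ with columns $x_n$. The last sum is then Gaussian, and its inner product with a symmetric matrix $M$ has variance

$$
4\|M\mathbf X\|_{\mathrm F}^2\le2|\mathbf X|^2\operatorname{Var}\langle M,\mathbf W\rangle .
$$

By (G1), the stochastic error has $[\cdot]_\ell$-norm at most $CBN^{-1}[|\mathbf X|]_\ell\,[\|\mathbf W\|']_\ell$.

For a matrix $\Xi$ with independent standard Gaussian entries, Chevet's inequality [17] gives $\mathbb E|M_1\Xi M_2|\le\|M_1\|_{\mathrm F}|M_2|+|M_1|\|M_2\|_{\mathrm F}$. It yields $\mathbb E|\mathbf X|\le2\sqrt N$ and, in the spectral case, $\mathbb E\|\mathbf W\|'\le C\sqrt{V_N}$. In the Frobenius case, the latter bound follows from the second moment. By (G2) and $\ell\le N$,

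$$
[|\mathbf X|]_\ell\le C\sqrt N,\qquad[\|\mathbf W\|']_\ell\le C\big(\sqrt{V_N}+\lambda_1\sqrt\ell\big).
$$

Markov's inequality at order $\ell$ proves the upper bound.

*Lower bound.* By monotonicity in $\delta$, we may assume $\ell\le3N$. Replace the norm by a smaller seminorm, the Euclidean length of selected entries. In the Frobenius case, select the entries that define $V_N$. In the spectral case, select the first $d'$ entries of the first row. In both cases $m\le N$.

Choose coordinates in which $\mathbf G$, read as a vector, has identity covariance under $\widetilde\pi$. Then $\mathbb E\|g\|^2\ge V_N$ and $L\ge\lambda_1$. Lemma III.1(a) gives

$$
r\ge c\big(\sqrt{V_N}+\lambda_1\sqrt\ell\big).
$$

Let $v=\mathbf G\,\mathbf 1\{\mathbf G^\top A\mathbf G\le a\}$. Since $\operatorname{tr}A=1$, the excluded set has probability at most $1/a$. For this $v$, we have $DU(\beta)=\mathbb E[\mathbf G\mathbf G^\top\psi]$ with

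$$
0\le\psi\le\mathbf 1\{\mathbf G^\top A\mathbf G>a\}+|\langle\beta,\mathbf G\rangle| .
$$

Gaussian hypercontractivity gives $[f]_4\le3[f]_2$ for polynomials $f$ of degree two [17]. Hence Cauchy–Schwarz yields $|DU(\beta)|\le9(a^{-1/2}+|\beta|)$.

Take $N'=\max\{N,\lceil\eta_0^{-4}\rceil\}$ and $s^2=1/(aN')$. Since $m+\ell\le4N'$, we get $\zeta\le Ca^{-1/2}$. Lemma IV.2 with $\eta=\eta_0$ now gives

$$
\epsilon^*(N,\delta)\ge\epsilon^*(N',\delta)\ge Brs\left(\frac{1-\eta_0}{\sqrt3}-\frac C{\eta_0\sqrt a}\right).
$$

Choosing $a$ to be a large absolute constant completes the proof. ∎

For every accuracy, it follows that

$$
N^*(\epsilon,\delta)\le\Big\lceil CB^2\epsilon^{-2}\big((\operatorname{tr}\Lambda)^2+\lambda_1^2\log(4/\delta)\big)\Big\rceil
$$

in the Frobenius norm. In the spectral norm, $(\operatorname{tr}\Lambda)^2$ can be replaced by $\lambda_1\operatorname{tr}\Lambda$.

## V. Examples

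We evaluate $\Gamma_\delta$ for the Gaussian distribution of Section IV-B.

### A. One parameter

For $d=1$, Cauchy–Schwarz shows that the best design is $q\propto|h|$. Therefore

$$
\Gamma_\delta=z_\delta\,\sigma^{-2}\,\mathbb E|z^2-1|=z_\delta\,\sigma^{-2}\sqrt{8/(\pi e)} .
$$

At $\delta=0.05$ and as $\epsilon\to0$, equation (11) gives $N^*\approx3.60\,B^2/(\sigma^4\epsilon^2)$. The bound (1) is at least $80\,B^2/(\sigma^4\epsilon^2)$.

### B. Frobenius norm

Let $t=\operatorname{tr}\Lambda=\sum_i\sigma_i^{-2}$. Then

$$
t\big(1-C(\lambda_1/t)^{2/3}\big)\le\Gamma_\delta\le t+C\lambda_1\sqrt\ell.\tag{13}
$$

For the upper bound, use $q=\widetilde\pi$ and (G2). In the Frobenius inner product, $\operatorname{tr}K_{\widetilde\pi}=t^2+\sum_i\lambda_i^2$ and $K_{\widetilde\pi}\preceq2\lambda_1^2I$.

For the lower bound, take any design $q$ and put $q'=(1-a)q+a\widetilde\pi$ with $0<a<1$. Then $K_{q'}\preceq K_q/(1-a)$ and $K_{q'}\preceq(2\lambda_1^2/a)I$. Since $\|\mathbf G\|_{\mathrm F}\ge z^\top\Lambda z-\lambda_1$, we also have

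$$
\operatorname{tr}K_{q'}\ge(\mathbb E\|\mathbf G\|_{\mathrm F})^2\ge(t-\lambda_1)^2 .
$$

By (G2), $Q(K_q)\ge\sqrt{1-a}\,(t-C\lambda_1/\sqrt a)$. The choice $a=\frac12(\lambda_1/t)^{2/3}$ proves (13).

Suppose now that $t/(\lambda_1\sqrt\ell)\to\infty$ and $B^2t^2/(\epsilon^2mk)\to\infty$. Then

$$
N^*(\epsilon,\delta)=(1+o(1))\,\frac{(R_{\max}-R_{\min})^2(1-\gamma^T)^2}{4\,\epsilon^2(1-\gamma)^2}\Big(\sum_i\sigma_i^{-2}\Big)^2 .
$$

In this regime, (1) exceeds the minimax sample size by the factor

$$
(1+o(1))\,\frac2\delta\cdot\frac{R_{\max}+R_{\min}}{R_{\max}-R_{\min}} .
$$

### C. Spectral norm

Let $\Sigma=\sigma^2I$ and fix $\delta$. As $d\to\infty$,

$$
\Gamma_\delta=(2+o(1))\sqrt d/\sigma^2 .
$$

The extreme eigenvalues of $\mathbf W/\sqrt d$ converge in probability to $\pm2$ [21], so $q=\widetilde\pi$ gives the upper bound.

For the lower bound, use the smaller seminorm equal to half the difference between the extreme eigenvalues. It is a rotation-invariant norm on traceless symmetric matrices. The orthogonal group acts irreducibly on this space, so $A=I/m$ for any radial design.

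For $q=\widetilde\pi\,|z|^2/d$, the vector $v=h/q$ has constant length on $\{h\neq0\}$. In coordinates with $K_q=I$, this means $v^\top Av=1$ there. The proof of (5) applies to this design and shows that it is optimal for the smaller seminorm. Finally,

$$
K_q=\frac{(\mathbb E|z|^2)^2}{\mathbb E|z|^4}K_{\widetilde\pi}=\frac d{d+2}K_{\widetilde\pi},
$$

so the same eigenvalue limits give the lower bound.

## VI. Conclusions

For bounded rewards and $\delta\le1/2$, the worst-case cost of estimating the PGPE Hessian is $(1+o(1))B^2\Gamma_\delta^2/\epsilon^2$ trajectories, once this number is large compared with $m\log(4m/\delta)$. A single batch of importance samples attains it. The result covers any norm and any upper-level distribution satisfying Assumption II.1, including Gaussians with a learned covariance. For a fixed diagonal covariance, Theorem IV.4 gives the order of the Frobenius and spectral errors at every budget.

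These are minimax statements for a fixed budget, and the lower bounds use stochastic MDPs. On a particular MDP whose returns vary little, an estimated baseline such as that of [1] may do better. We have not optimized the exponent $1/10$, and we do not give an efficient method to compute the design for an arbitrary norm.
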